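# Private Sparse Covariance Estimation with Random Precisions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhang (2026) that $\widetilde O(k^2/\alpha^2+k\sqrt d/(\alpha\varepsilon))$ samples from a $\sigma$-sub-Gaussian distribution on $\mathbb R^d$ suffice to estimate a $k$-row-sparse covariance matrix to operator-norm error $\alpha\sigma^2$ under $(\varepsilon,\delta)$-differential privacy. The proof uses a simpler estimator. We soft-threshold the empirical covariance until it is sparse, measure each entry with Gaussian noise up to a random precision, and combine the measurements in a telescoping sum. Privacy follows from one application of the Gaussian mechanism, and accuracy from the Bernstein inequalities. The result covers the whole parameter range of the original theorem, with smaller logarithmic factors.

## 1 Introduction

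Estimating a general $d\times d$ covariance matrix in operator norm takes a number of samples proportional to $d$. Sparsity removes this cost. If every row has at most $k$ nonzero entries, then thresholding the empirical covariance reaches error $\alpha\sigma^2$ from $\widetilde O(k^2/\alpha^2)$ samples, where $\sigma$ is the sub-Gaussian scale (Bickel and Levina, 2008; Cai and Zhou, 2012). Here $\widetilde O$ hides logarithmic factors.

Under differential privacy the dimension returns, because one record can move every entry of the empirical covariance. Kumar et al. (2026) showed that privacy costs at most $\widetilde O(k^{3/2}\sqrt d/(\alpha\varepsilon))$ further samples. They also proved a lower bound of $\widetilde\Omega(k\sqrt d/(\alpha\varepsilon))$ in a range of parameters. Zhang (2026) closed the gap with the upper bound

$$
\widetilde O\!\left(\frac{k^2}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}\right).
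$$

Zhang's mechanism creates many random threshold tests for each entry and privately selects a quota of them at each scale. It evaluates the selected tests with clipped Gaussian noise and corrects for that noise through an integral identity. The accuracy proof couples the output to an ideal estimator without selection, and the privacy proof composes the selection and evaluation steps. *How much of this construction does the bound need?*

**Our contribution.** We prove the same privacy and accuracy guarantees under a weaker sample-size condition (Theorem 1). Zhang states the theorem for one particular mechanism. We replace that mechanism, and we use none of the lemmas about it. The new proof has no private selection, quotas, clipped noise, integral identity, coupling or composition. It quotes three standard results: the scalar and matrix Bernstein inequalities and the privacy of the Gaussian mechanism. The new mechanism is also private for every sample size.

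**Technical ingredients.** Let $\Delta$ bound the effect of one record on one empirical entry. The proof has two steps.

1. **Sparsity on every input.** Soft-threshold the empirical covariance at the lowest level that leaves at most $k$ nonzero entries in each row. This map fixes sparse matrices and is $2$-Lipschitz in the entrywise maximum norm. Its values on adjacent datasets therefore differ in at most $2kd$ positions, by at most $2\Delta$ each. Gaussian noise of size $s\approx\Delta\sqrt{kd}/\varepsilon$, added to all entries, hides this difference.

2. **A random precision for each entry.** Thresholding the noisy matrix removes the noise outside the support. It also biases each remaining entry by about $s$, which can add up to $ks$ in operator norm. To remove most of the bias, we measure each entry again with noise $s/2,s/4,\dots,s/2^N$, where $N\le L=O(\log k)$ is random and $\Pr(N\ge\ell)=4^{-\ell}$. Each successive correction is divided by the probability of observing it. The privacy cost of an entry and its squared error then both scale as $4^N$, whose mean is at most $L+1$. The errors are now nearly centered, so they add up to only about $\sqrt k\,s$.

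**Related work.** The closest work is Zhang (2026), and we keep its central idea: sample geometric scales at rates quadratic in the scale, apply matrix Bernstein to the fluctuation, and bound only the bias entry by entry. The randomly truncated telescoping sum is the debiasing device of McLeish (2011) and Rhee and Glynn (2015). Subtracting the $(k+1)$-st largest value is familiar from frequency estimation (Agarwal et al., 2013). What we add is the combination of these devices, which makes the rest of the earlier construction unnecessary. Appendix A gives further credits.

## 2 Preliminaries

**Sparse covariance matrix.** Call a symmetric matrix *$k$-sparse* if each row has at most $k$ nonzero entries, the diagonal included. The dataset $D=(X_1,\dots,X_n)$ consists of independent copies of a mean-zero random vector $X\in\mathbb R^d$. For a known $\sigma>0$,

$$
\mathbb E\exp(w^\top X)\le\exp(\sigma^2\|w\|_2^2/2)\qquad\text{for all }w\in\mathbb R^d. \tag{1}
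$$

The covariance $\Sigma=\mathbb E[XX^\top]$ is $k$-sparse, with unknown support.

**Definition 1 (Differential privacy).** Two datasets in $(\mathbb R^d)^n$ are *adjacent* if one is obtained from the other by replacing a record. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if

$$
\Pr(\mathcal M(D)\in O)\le \exp(\varepsilon)\Pr(\mathcal M(D')\in O)+\delta
$$

for all adjacent $D,D'$ and all measurable sets $O$.

**Private estimation objective.** The mechanism must be private on all datasets. On data from the model above, its symmetric output $\widehat\Sigma$ must also satisfy

$$
\Pr\big(\|\widehat\Sigma-\Sigma\|_{\rm op}\le\alpha\sigma^2\big)\ge1-\beta. \tag{2}
$$

As in Zhang (2026), we take $d\ge2$, $1\le k\le d$, $0<\alpha\le1/4$, $0<\varepsilon\le1$ and $0<\delta,\beta\le1/10$.

**Additional notation.** Logarithms are natural unless a base is shown. Let $\mathcal E=\{(i,j):1\le i\le j\le d\}$. For $e=(i,j)\in\mathcal E$, let $B_e$ be the matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\|B_e\|_{\rm op}=1$, and $B_e^2$ is the diagonal $0/1$ matrix with ones at $(i,i)$ and $(j,j)$. Write $\|Q\|_{\max}=\max_{i,j}|Q_{ij}|$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so

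$$
\|Q\|_{\rm op}\le m\|Q\|_{\max}\qquad\text{if $Q$ is $m$-sparse.} \tag{3}
$$

## 3 The random-precision mechanism

**Pre-process: clipping.** Let $R=\sigma\sqrt{2\log(8nd/\beta)}$. Obtain $Y_a$ by clipping each coordinate of $X_a$ to $[-R,R]$, and set $S=\frac1n\sum_{a=1}^nY_aY_a^\top$. Replacing one record changes each entry of $S$ by at most

$$
\Delta=\frac{2R^2}{n}=\frac{4\sigma^2}{n}\log\frac{8nd}{\beta}.
$$

**Stage I: Sparsification.** For a symmetric matrix $Q$, let $\theta(Q)$ be the least $x\ge0$ such that every row of $Q$ has at most $k$ entries of absolute value greater than $x$. Define

$$
\Pi(Q)_{ij}=\operatorname{sign}(Q_{ij})\,\max\{|Q_{ij}|-\theta(Q),\,0\}.
$$

The mechanism uses the data only through $A=\Pi(S)$.

**Stage II: Measurement and reconstruction.** Put $u=\log(8d/\beta)$ and $\gamma=\log(2/\delta)$. Both are at least $2$. Let $L$ be the least nonnegative integer with $4^L\ge k/u$, and let $K=L+1$. The minimality of $L$ gives

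$$
4^L\le4k,\qquad K\le d,\qquad K\le 2+\log_4k\le3\log(2k). \tag{4}
$$

The coarsest noise level and threshold are

$$
s=\frac{10\,\Delta\gamma\sqrt{kdK}}{\varepsilon},\qquad t=s\sqrt{6u}.
$$

> **Algorithm 1: Private covariance estimation with random precisions**
>
> Compute $A=\Pi(S)$. Independently for each $e\in\mathcal E$:
>
> 1. Draw $N_e\in\{0,\dots,L\}$ with $\Pr(N_e\ge\ell)=4^{-\ell}$ for $0\le\ell\le L$.
> 2. For $\ell=0,\dots,N_e$, draw a fresh $G_{e,\ell}\sim\mathcal N(0,1)$ and set
> $$W_{e,\ell}=A_e+2^{-\ell}s\,G_{e,\ell},\qquad V_{e,\ell}=W_{e,\ell}\,\mathbf 1\{|W_{e,\ell}|>2^{-\ell}t\}.$$
> 3. Set
> $$\widehat\Sigma_e=V_{e,0}+\sum_{\ell=1}^{N_e}4^\ell\,(V_{e,\ell}-V_{e,\ell-1}).$$
>
> Return $\widehat\Sigma=\sum_{e\in\mathcal E}\widehat\Sigma_eB_e$.

The algorithm uses $O(nd^2+d^2\log d)$ arithmetic operations and random draws.

## 4 Analysis of Approximation Error and Privacy

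**Theorem 1 (Privacy and accuracy).** *Algorithm 1 is $(\varepsilon,\delta)$-differentially private for every $n\ge1$. There is a universal constant $C$ such that, under the model of Section 2, its output satisfies (2) whenever*

$$
n\ge C\left[\frac{k^2}{\alpha^2}\log\frac{8d}{\beta}
+\frac{k\sqrt d}{\alpha\varepsilon}\,\log\frac{8nd}{\beta}\,\log(2k)\,\log\frac{8d}{\beta}\,\log\frac2\delta\right]. \tag{5}
$$

For comparison, Theorem 1 of Zhang (2026) assumes

$$
n\ge C\left[\frac{k^2}{\alpha^2}\log\frac{80d}{\beta}
+\frac{k\sqrt d}{\alpha\varepsilon}\,\log\frac{80nd}{\beta}\,L_*^{3/2}\sqrt H\,\Gamma^{3/2}\right].
$$

There $L_*=\lceil\log_2(512k/\alpha)\rceil$, $H=\log(80dL_*/\beta)$ and $\Gamma=\log(80L_*M/(\beta\delta))$, where $M\ge d$ counts the threshold tests. Since $\log(2k)\le L_*$, $u\le H\le\Gamma$ and $\gamma\le\Gamma$, we have $\log(2k)\,u\gamma\le L_*\sqrt H\,\Gamma^{3/2}$. That condition therefore implies (5) for all parameter values.

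Both halves of the proof rest on the same two facts. The first is

$$
\mathbb E\,4^{N_e}\le\sum_{\ell=0}^L4^\ell\Pr(N_e\ge\ell)=K. \tag{6}
$$

The second is the following lemma. Appendix B gives its short proof and states the three standard results we quote (Lemmas 2–4).

**Lemma 1 (Stable sparsification).** *Let $Q,Q'$ be symmetric. Then $\Pi(Q)$ is $k$-sparse, $\Pi(Q)=Q$ if $Q$ is $k$-sparse, and*

$$
\|\Pi(Q)-\Pi(Q')\|_{\max}\le2\|Q-Q'\|_{\max}.
$$

### 4.1 Bound of Approximation Error

Regard $G_{e,\ell}$ as drawn for all $\ell\le L$, independently of $N=(N_e)_{e\in\mathcal E}$. Then $W_{e,\ell}$ and $V_{e,\ell}$ are defined for all $\ell\le L$ and do not depend on $N$. Let $\overline\Sigma=\sum_eV_{e,L}B_e$ be the matrix of finest measurements, and write

$$
\widehat\Sigma-\Sigma=\underbrace{A-\Sigma}_{\text{sampling error}}
+\underbrace{\overline\Sigma-A}_{\text{bias}}
+\underbrace{\widehat\Sigma-\overline\Sigma}_{\text{fluctuation}}.
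$$

**Sampling and clipping error.** By (1) and a union bound, the probability that some coordinate is clipped is at most $2nd\exp(-R^2/(2\sigma^2))=\beta/4$. Apply Lemma 2 with $x=\alpha/(8k)$ to every entry of the unclipped empirical covariance. For large enough $C$, the first term of (5) makes the total failure probability at most $2d^2\exp(-2u)\le\beta/4$. Hence $\|S-\Sigma\|_{\max}\le\alpha\sigma^2/(8k)$ with probability at least $1-\beta/2$.

By Lemma 1, $A-\Sigma=\Pi(S)-\Pi(\Sigma)$ is $2k$-sparse. On the event above, (3) and Lemma 1 give

$$
\|A-\Sigma\|_{\rm op}\le2k\cdot2\|S-\Sigma\|_{\max}\le\frac{\alpha\sigma^2}{2}. \tag{7}
$$

**Reconstruction bias.** Fix any dataset. By (4) there are at most $d^3$ variables $G_{e,\ell}$. All of them lie in $[-\sqrt{6u},\sqrt{6u}]$, except with probability at most $2d^3\exp(-3u)\le\beta/4$. Fix such values of the $G_{e,\ell}$. Only $N$ remains random, and its law is unchanged.

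At level $\ell$ the noise is at most $2^{-\ell}t$ in absolute value, and thresholding moves the measurement by at most $2^{-\ell}t$. Therefore

$$
|V_{e,\ell}-A_e|\le2t\,2^{-\ell},\qquad\text{and}\qquad V_{e,\ell}=0\ \text{ if }A_e=0. \tag{8}
$$

In particular $\overline\Sigma-A$ is $k$-sparse. By (3) and $4^L\ge k/u$,

$$
\|\overline\Sigma-A\|_{\rm op}\le2kt\,2^{-L}\le2t\sqrt{ku}. \tag{9}
$$

**Reconstruction fluctuation.** If $L=0$, then $\widehat\Sigma=\overline\Sigma$. Suppose $L\ge1$, so that $2^L\le2\sqrt{k/u}$ by minimality. Telescoping $V_{e,L}$ gives $\widehat\Sigma-\overline\Sigma=\sum_eZ_eB_e$, where

$$
Z_e=\sum_{\ell=1}^L\big(4^\ell\,\mathbf 1\{N_e\ge\ell\}-1\big)(V_{e,\ell}-V_{e,\ell-1}).
$$

The $Z_e$ are independent and have mean zero. By (8), $Z_e=0$ if $A_e=0$. Also by (8), $|V_{e,\ell}-V_{e,\ell-1}|\le6t\,2^{-\ell}$, so

$$
|Z_e|\le6t\Big(\sum_{\ell=1}^{N_e}2^\ell+\sum_{\ell>N_e}2^{-\ell}\Big)\le12t\,2^{N_e}.
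$$

Thus $\|Z_eB_e\|_{\rm op}\le24t\sqrt{k/u}$. By (6) and the $k$-sparsity of $A$,

$$
\sum_e\mathbb E[Z_e^2]\,B_e^2\preceq144\,t^2K\sum_{e:\,A_e\ne0}B_e^2\preceq144\,t^2Kk\,I_d.
$$

Matrix Bernstein (Lemma 3) now shows that, except with probability at most $2d\exp(-u)=\beta/4$,

$$
\|\widehat\Sigma-\overline\Sigma\|_{\rm op}\le12t\sqrt{2kKu}+16t\sqrt{ku}\le33t\sqrt{kKu}. \tag{10}
$$

**Combining the bounds.** By (9) and (10), for every dataset we have, with probability at least $1-\beta/2$,

$$
\|\widehat\Sigma-A\|_{\rm op}\le35t\sqrt{kKu}
=1400\sqrt6\;\sigma^2\,\frac{k\sqrt d}{n\varepsilon}\,Ku\gamma\,\log\frac{8nd}{\beta}.
$$

Since $K\le3\log(2k)$, the second term of (5) makes this at most $\alpha\sigma^2/2$ for large enough $C$. A union bound with (7) proves (2).

### 4.2 The differential privacy guarantee

Fix arbitrary adjacent datasets $D,D'$, with sparsified matrices $A,A'$. Let $F=\{e\in\mathcal E:A_e\ne A'_e\}$. By Lemma 1,

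$$
|F|\le2kd,\qquad\|A-A'\|_{\max}\le2\Delta.
$$

The set $F$ does not depend on the randomness of the algorithm.

**Sensitivity for typical precisions.** The variables $\xi_e=4^{N_e}/(4k)$ are independent. They lie in $[0,1]$ by (4) and have mean at most $K/(4k)$ by (6). Since $\exp(x)\le1+2x$ on $[0,1]$,

$$
\mathbb E\exp\Big(\sum_{e\in F}\xi_e\Big)\le\Big(1+\frac K{2k}\Big)^{2kd}\le\exp(dK).
$$

Call $N$ *good* if $\sum_{e\in F}\xi_e\le dK+\gamma$. By Markov's inequality, $N$ fails to be good with probability at most $\exp(-\gamma)=\delta/2$. Goodness depends on the pair $D,D'$. This is harmless, because Definition 1 is checked one pair at a time.

Define the vector $f_N(A)=(2^\ell A_e)_{e\in\mathcal E,\;0\le\ell\le N_e}$. Since $dK$ and $\gamma$ are both at least $2$, we have $dK+\gamma\le dK\gamma$. So for good $N$,

$$
\|f_N(A)-f_N(A')\|_2^2\le4\Delta^2\cdot\frac43\sum_{e\in F}4^{N_e}
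\le\frac{64}{3}\Delta^2kdK\gamma\le\frac{\varepsilon^2s^2}{4\gamma}. \tag{11}
$$

**Gaussian protection and postprocessing.** Given $N$, the rescaled measurements $(2^\ell W_{e,\ell})_{e,\,\ell\le N_e}$ form the vector $f_N(A)+sG$, where $G$ is a standard Gaussian vector. The output is a function of this vector, $N$ and the public parameters. Write $\mathcal M$ for Algorithm 1. By (11) and Lemma 4, every good $N$ and every measurable $O$ satisfy

$$
\Pr(\mathcal M(D)\in O\mid N)\le\exp(\varepsilon)\Pr(\mathcal M(D')\in O\mid N)+\frac\delta2.
$$

The law of $N$ is the same for both datasets. Averaging over the good $N$, and adding $\delta/2$ for the others, gives

$$
\Pr(\mathcal M(D)\in O)\le\exp(\varepsilon)\Pr(\mathcal M(D')\in O)+\delta.
$$

This completes the proof of Theorem 1. $\qquad\blacksquare$

## 5 Discussion

The rate $\widetilde O(k^2/\alpha^2+k\sqrt d/(\alpha\varepsilon))$ comes from two elementary facts. A Lipschitz map onto the sparse matrices controls both the sampling error and the sensitivity. The bound $\mathbb E\,4^{N_e}\le K$ controls both the reconstruction variance and the privacy cost.

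The argument also covers approximately sparse covariances, a direction raised by Zhang (2026). The sparsity of $\Sigma$ was used only in the identity $\Pi(\Sigma)=\Sigma$. For any distribution satisfying (1), condition (5) therefore gives

$$
\|\widehat\Sigma-\Sigma\|_{\rm op}\le\alpha\sigma^2+\|\Sigma-\Pi(\Sigma)\|_{\rm op}
$$

with probability at least $1-\beta$.

For example, suppose that $\sum_j|\Sigma_{ij}|^q\le r^q$ for every $i$, where $0<q<1$. Then $\theta(\Sigma)\le rk^{-1/q}$, and the extra term is at most

$$
\max_i\sum_j\min\{|\Sigma_{ij}|,\theta(\Sigma)\}\le r^q\,\theta(\Sigma)^{1-q}\le rk^{1-1/q}.
$$

We do not claim that this extension or the logarithmic factors in (5) are optimal. Nor do we extend the range of the lower bound of Kumar et al. (2026).

### AI use statement

The proof and the text of this paper were produced by an AI system, Claude.

## Appendix A. Additional Related Works

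**Private sparse estimation.** Adding noise and then thresholding is standard for private histograms (Korolova et al., 2009), and Wang and Xu (2021) apply it to covariance matrices. For sparse PCA, Kumar et al. (2026) stabilize the covariance estimate, by a different method, before adding Gaussian noise. Agarwal et al. (2013) subtract the $(k+1)$-st largest counter when merging frequency summaries, and a similar step appears in private top-$k$ release (Lebeda and Retschmeier, 2025). The map $\Pi$ is a signed matrix version of that operation. Our clipping step is that of Zhang (2026), up to constants.

**Random precisions and debiasing.** Telescoping over accuracy levels is the basis of multilevel Monte Carlo (Giles, 2008). Ghazi et al. (2024) use a randomized version to reduce the bias of private sparse gradient estimates. Woodruff et al. (2026) telescope over oracle accuracies in distributed norm estimation, with the same quadratic balance between cost and variance. Estimating each term of a sum to a randomly chosen accuracy is the precision sampling of Andoni et al. (2011). Sampling and reweighting entries to approximate a matrix in operator norm goes back to Achlioptas and McSherry (2007).

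## Appendix B. Supporting lemmas

**Proof of Lemma 1.** The matrix $\Pi(Q)$ is symmetric, and $\Pi(Q)_{ij}\ne0$ exactly when $|Q_{ij}|>\theta(Q)$. So it is $k$-sparse. If $Q$ is $k$-sparse, then $\theta(Q)=0$ and $\Pi(Q)=Q$.

Let $\eta=\|Q-Q'\|_{\max}$. If $|Q'_{ij}|>\theta(Q)+\eta$, then $|Q_{ij}|>\theta(Q)$, which happens at most $k$ times in each row. Hence $\theta(Q')\le\theta(Q)+\eta$, and by symmetry $|\theta(Q)-\theta(Q')|\le\eta$. The function $(x,\theta)\mapsto\operatorname{sign}(x)\max\{|x|-\theta,0\}$ is $1$-Lipschitz in each of $x\in\mathbb R$ and $\theta\ge0$. Corresponding entries of $\Pi(Q)$ and $\Pi(Q')$ therefore differ by at most $2\eta$. $\qquad\blacksquare$

The remaining three lemmas are quoted from the literature.

**Lemma 2 (Scalar Bernstein for an empirical covariance entry).** *There is a universal $c>0$ with the following property. Let $X_1,\dots,X_n$ be independent copies of a vector satisfying (1), with covariance $\Sigma$. For all $i,j$ and $0<x\le1$,*

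$$
\Pr\Big(\Big|\frac1n\sum_{a=1}^nX_a(i)X_a(j)-\Sigma_{ij}\Big|>x\sigma^2\Big)\le2\exp(-cnx^2).
$$

This is Corollary 2.8.3 of Vershynin (2018), applied to the centered products. They have sub-exponential norm $O(\sigma^2)$ by Lemma 2.7.7 of the same book and centering.

**Lemma 3 (Matrix Bernstein).** *Let $Q_1,\dots,Q_m$ be independent, mean-zero, symmetric $d\times d$ random matrices with $\|Q_a\|_{\rm op}\le b$ and $\sum_a\mathbb E\,Q_a^2\preceq vI_d$. For every $u>0$,*

$$
\Pr\Big(\Big\|\sum_aQ_a\Big\|_{\rm op}>\sqrt{2vu}+\tfrac23bu\Big)\le2d\exp(-u).
$$

Theorem 1.4 of Tropp (2012), used for both signs of the sum, bounds the tail at $x$ by $2d\exp(-x^2/(2v+2bx/3))$. The value $x=\sqrt{2vu}+2bu/3$ satisfies $x^2\ge u(2v+2bx/3)$.

**Lemma 4 (Gaussian mechanism).** *Let $0<\varepsilon\le1$, $0<\delta<1$ and $s>0$. Let $x,x'\in\mathbb R^m$ satisfy $\|x-x'\|_2^2\le\varepsilon^2s^2/(4\log(2/\delta))$, and let $G\sim\mathcal N(0,I_m)$. For every measurable $O$,*

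$$
\Pr(x+sG\in O)\le\exp(\varepsilon)\Pr(x'+sG\in O)+\frac\delta2.
$$

This is Theorem A.1 of Dwork and Roth (2014), applied with $\delta/2$ to a query with the two values $x$ and $x'$. That theorem asks for $\varepsilon<1$ and $\varepsilon^2s^2>2\log(2.5/\delta)\|x-x'\|_2^2$. Since $4\log(2/\delta)>2\log(2.5/\delta)$, it applies with a slightly smaller $\varepsilon$, which also covers $\varepsilon=1$.
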